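# Compositions of Balanced and Acyclic Induced Subgraph Polytopes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(G)$ be the balanced induced subgraph polytope of a signed graph $G$ with a two-node cutset. Barahona and Mahjoub showed that, once a few nodes are added to both pieces of $G$, the juxtaposition of two linear systems, one for each piece, defines a polytope that projects onto $P(G)$. We give a short proof that treats all cases at once. It rests on the observation that the added nodes and the cutset form three unbalanced cycles, any two of which meet in one node. We then derive their linear-size formulation for series-parallel graphs and, when the cutset nodes are joined by edges of exactly one sign, their description of $P(G)$ without extra variables. The composition theorem for acyclic induced subgraphs has the same proof.

**Key words.** polyhedral combinatorics, two-node cutsets, signed graphs, acyclic subgraphs, extended formulations

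**AMS subject classifications.** 90C27, 05C22

## 1. Introduction

Let a graph $G$ be the union of two graphs that share two nodes. We wish to describe a polytope of $G$ by linear systems attached to the two pieces. Chvátal [2] did this for the stable set polytope when the cutset is a clique. For balanced induced subgraphs, Barahona and Mahjoub [1, Thm. 2.2] dealt with two-node cutsets by enlarging the pieces and passing to a face. We give a simpler proof of their theorem.

The proof in [1] lists the ways in which an extreme point of the face can meet the common part of the enlarged pieces. It uses the nonsingularity of the resulting matrix to match two convex combinations term by term. One case, with a $6\times6$ matrix, is written out, and the other two are left to the reader. The matching can be replaced by Margot's general gluing theorem [7]; see Conforti and Pashkovich [4], and see [3], [6] for related gluing lemmas. One must then still verify that the face projects onto a simplex in the common coordinates, which is what the list and the matrix establish.

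Our proof needs no list, matrix, matching of coefficients, or gluing theorem. We look for just one set on each side such that the two agree on the common part. Three cycles in the common part force such a pair to exist, in the same way in every case.

The construction and the theorems are those of [1]. Inequalities that come from an odd ring of circuits are classical; see Euler, Jünger, and Reinelt [5]. Proving that an extreme point is integral by finding an integral point on all its active constraints is a standard device, and a related argument with faces appears in [4, Thm. 5]. Our contribution is the choice of the agreeing pair in §2, together with the short derivation in §4.

The graphs here are finite and loopless, and parallel edges are allowed. In a *signed* graph each edge is positive or negative. A path, cycle, or closed walk is *odd* if it uses negative edges an odd number of times. An odd closed walk contains an odd cycle. A node set is *balanced* if it induces no odd cycle. We write $x^S$ for the incidence vector of $S$, put $x(W)=\sum_{w\in W}x(w)$, and let

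$$P(G)=\operatorname{conv}\{x^S \mid S \text{ is balanced in } G\}.$$

The main theorem is proved in §2. Series-parallel graphs are treated in §3, the description without extra variables in §4, and digraphs in §5. We do not revisit the algorithms of [1].

## 2. Compositions of graphs

Let $G=(V,E)$ be the union of signed graphs $G_1$ and $G_2$, whose node sets satisfy $V_1\cap V_2=\{u,v\}$. Edges joining $u$ and $v$ belong to both pieces. As in [1], these edges may be of both signs (Case 1), only positive (Case 2), only negative (Case 3), or absent (Case 4). Case 1 needs no new nodes; see Remark 2.4.

In the other cases, the graphs $\bar G_1,\bar G_2,\bar G$ of [1] arise from $G_1,G_2,G$ by adding new nodes $w_j$ and the new edges of the following three cycles.

| | $C$ | $C_u$ | $C_v$ | $s$ |
|---|---|---|---|---|
| Cases 2, 3 | $u\,w_1\,v\,u$ | $u\,w_2\,w_3\,u$ | $v\,w_3\,w_4\,v$ | $w_3$ |
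| Case 4 | $u\,w_1\,v\,w_2\,u$ | $u\,w_3\,w_4\,u$ | $v\,w_4\,w_5\,v$ | $w_4$ |

In Cases 2 and 3, the cycle $C$ uses an existing edge $uv$. All new edges are negative, except $w_1v$ in Case 2 and $w_2v$ in Case 4. Thus, in every case, *the three cycles are odd, and as node sets*

$$C\cap C_u=\{u\},\qquad C\cap C_v=\{v\},\qquad C_u\cap C_v=\{s\}.$$

Let $W$ be the set of nodes on these cycles. A balanced set omits a node of each cycle, and no node lies on all three. Hence

$$x(W)\le |W|-2 \tag{2.1}$$

is valid for $P(\bar G_1)$, $P(\bar G_2)$, and $P(\bar G)$. Let $F(\bar G_1)$, $F(\bar G_2)$, and $F(\bar G)$ be the faces it defines. Their extreme points correspond to the balanced sets that omit exactly two nodes of $W$. We call these sets *tight*.

The following fact is stated without proof in [1]. It explains the role of $F(\bar G)$, but it is not used in the proof of Theorem 2.2.

**Lemma 2.1.** *In Cases 2–4, $P(G)$ is the projection of $F(\bar G)$ onto $\mathbb R^V$.*

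*Proof.* A tight set restricts to a balanced set of $G$. Conversely, let $S$ be balanced in $G$. Add all the new nodes to $S$, with these exceptions: leave out $s$ if $S$ contains $u$ or $v$, and also leave out a new node $w$ of $C$ if $S$ contains both. The resulting set omits exactly two nodes of $W$, and these meet all three cycles.

Any other cycle formed by edges of $C$, $C_u$, $C_v$ passes through $u$, $v$, and $s$, so it is destroyed too. An odd cycle in the extended set must therefore consist of a $u$–$v$ path in $G[S]$ and the $u$–$v$ half of $C$ that avoids $w$. If $G[S]$ has $u$–$v$ paths, they all have the same parity. Choose $w$ on the half of $C$ of the other parity. That half is not an edge of $G[S]$, so it has a new node. With this choice no odd cycle remains. □

**Theorem 2.2** ([1, Thm. 2.2]). *In Cases 2–4, take any linear system defining $F(\bar G_1)$ and any linear system defining $F(\bar G_2)$. Together they define $F(\bar G)$.*

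*Proof.* Let $Q$ be the polytope defined by the two systems together. A tight set of $\bar G$ restricts to a tight set of each $\bar G_i$, so $F(\bar G)\subseteq Q$. Let $x$ be an extreme point of $Q$. For $i=1,2$, write its restriction to $\bar G_i$ as a convex combination, with positive coefficients, of the incidence vectors of a family $\mathcal S_i$ of tight sets.

*Step 1. Some $S_1\in\mathcal S_1$ and $S_2\in\mathcal S_2$ agree on $W$.* If $x(w)<1$ for some $w\in W\setminus\{u,v,s\}$, choose both sets so that they omit $w$. Since $w$ lies on only one of the three cycles, the second omitted node is, for both sets, the common node of the other two cycles. If there is no such $w$, every member of either family contains $W\setminus\{u,v,s\}$, and hence exactly one of $u,v,s$. Take one of these three nodes on which $x$ is positive, and choose both sets so that they contain it.

*Step 2. The set $S=S_1\cup S_2$ is tight.* By Step 1, its restriction to $\bar G_i$ is $S_i$. An odd cycle in $S$ would thus lie in neither $\bar G_i$, so it would consist of a $u$–$v$ path $P_1$ in $G_1$ and a $u$–$v$ path $P_2$ in $G_2$, of different parities. Then $u\in S$, so one omitted node lies on $C_u\setminus C$, and $S$ omits only one node of $C$. Hence $C$ contains a $u$–$v$ path $R$ within $S_1\cap S_2$. One of the closed walks $P_i+R$ is odd, which is impossible because $S_i$ is balanced.

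*Step 3. We have $x=x^S$.* A constraint of the $i$th system that holds with equality at $x$ does so at every member of $\mathcal S_i$, and hence at $x^S$. The extreme point $x$ is the only solution of these equations. Thus $x=x^S\in F(\bar G)$. □

**Remark 2.3.** Neither proof uses the nonadjacency of $u$ and $v$ in Case 4. Both results therefore hold for the construction of Case 4, whatever edges join $u$ and $v$.

**Remark 2.4.** Suppose that $V_1\cap V_2$ is any set in which every two nodes are joined, in both pieces, by edges of both signs. This includes Case 1. Then systems for $P(G_1)$ and $P(G_2)$ together define $P(G)$ [1, Thm. 2.1], by the same argument. Indeed, a balanced set contains at most one common node. If $x$ is positive on a common node, choose $S_1$ and $S_2$ to contain it; otherwise choose them arbitrarily. They agree on $V_1\cap V_2$ and share at most one node, so their union is balanced, and Step 3 applies.

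## 3. Application to series-parallel graphs

A *2-tree* is built from a triangle by repeatedly adding a node adjacent to both ends of an existing edge. With $n$ nodes, it has $2n-3$ edges and $n-2$ triangles. We use the standard fact that a simple series-parallel graph with at least three nodes is a spanning subgraph of a 2-tree [9].

**Theorem 3.1** ([1, Thm. 4.3]). *For a series-parallel signed graph $G$ with $n$ nodes, $P(G)$ has an extended formulation with $O(n)$ variables and $O(n)$ inequalities.*

*Proof.* Assume $n\ge3$, and let $H$ be a 2-tree on $V$ that contains the simple graph underlying $G$. For each edge $uv$ of $H$, add to $G$ a separate copy of the construction of Case 4. Call the result $G^*$. Let $F^*$ be the face of $P(G^*)$ on which (2.1) holds with equality for every copy. Lemma 2.1 and Remark 2.3, applied to one copy at a time, show that $F^*$ projects onto $P(G)$.

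For a triangle $\Delta$ of $H$, consider the subgraph $G_\Delta$ of $G^*$ induced by $\Delta$ and the new nodes of its three copies. Let $F_\Delta$ be the face of $P(G_\Delta)$ given by the three corresponding equations. We claim that systems for the polytopes $F_\Delta$ together define $F^*$.

This is clear for $n=3$. Otherwise, let $t$ be the last node added to $H$, and let $\Delta=\{t,u,v\}$ be its triangle. Then $G^*$ is the union of $G_\Delta$ and the graph $(G-t)^*$ built from $H-t$, and these share exactly the copy on $uv$. Apply Theorem 2.2 with Remark 2.3, and then impose the equations of the other copies. The claim follows by induction.

Each $F_\Delta$ is a 0–1 polytope in $\mathbb R^{18}$, so a bounded number of inequalities defines it. There are $n-2$ triangles and $11n-15$ variables. □

## 4. Compositions of facets

Throughout this section we are in Case 2 or Case 3. In [1], the new variables are eliminated by classifying the facets of $P(\bar G_k)$ and enumerating the extreme rays of a cone. We eliminate a single variable instead.

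For a node set $S$, put $y^S=1$ if $u,v\in S$, and $y^S=0$ otherwise. For $k=1,2$, let

$$Q_k=\operatorname{conv}\{(x^S,y^S)\mid S\text{ is balanced in }G_k\}.$$

The empty set, the singletons, and $\{u,v\}$ are balanced, so $Q_k$ is full-dimensional. It satisfies the usual inequalities for a product of two 0–1 variables (see, e.g., [8]):

$$y\ge0,\qquad y\le x(u),\qquad y\le x(v),\qquad y\ge x(u)+x(v)-1.$$

We call these inequalities, and their positive multiples, *elementary*.

**Lemma 4.1.** *Each of the following defines a facet of $P(\bar G_k)$:*

(i) *any facet-defining inequality of $P(G_k)$;*

(ii) *$qx+x(w_1)\le\rho+1$, if $qx-y\le\rho$ is nonelementary and defines a facet of $Q_k$;*

(iii) *$px+x(u)+x(v)+x(w_2)+x(w_3)+x(w_4)\le\pi+3$, if $px+y\le\pi$ is nonelementary and defines a facet of $Q_k$.*

*Proof.* Let $m=|V_k|$, and identify sets with their vectors. In each part we need validity and $m+4$ affinely independent balanced sets that give equality.

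(i) Validity is clear. The given facet contains $m$ affinely independent sets. They cannot all satisfy $x(u)=x(v)=1$, so one of them, say $S$, omits $u$ or $v$. The four sets $S\cup\{w_j\}$ complete the list.

In (ii) and (iii), the given facet of $Q_k$ contains a family $\mathcal T$ of $m+1$ affinely independent sets. The slacks of the four elementary inequalities are the indicators of the four possible values of $S\cap\{u,v\}$. None of these slacks vanishes on the whole facet. So the facet contains sets $S_\emptyset,S_u,S_v$ that meet $\{u,v\}$ in $\emptyset,\{u\},\{v\}$, respectively.

(ii) Since $C$ is odd, balanced sets satisfy $x(w_1)\le1-y$, which gives validity. Add $w_1$ to each member of $\mathcal T$ that has $y=0$. Then $x(w_1)=1-y$ throughout, so the $m+1$ sets remain affinely independent. Complete the list with $S_\emptyset\cup\{w_1,w_j\}$ for $j=2,3,4$.

(iii) A balanced set omits some node of $C_u\cup C_v$. If it omits only one, that node is $w_3$, and $y=1$. Hence $x(C_u\cup C_v)\le3+y$, which gives validity. Add $w_2$ and $w_4$ to each member of $\mathcal T$, and also add $w_3$ to those that contain neither $u$ nor $v$. Then $x(w_3)=1-x(u)-x(v)+y$ throughout, so the $m+1$ sets remain affinely independent. They all satisfy $x(w_1)=0$, $x(w_2)=1$, and $x(w_4)=1$. Complete the list with

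$$S_\emptyset\cup\{w_1,w_2,w_3,w_4\},\qquad S_u\cup\{w_3,w_4\},\qquad S_v\cup\{w_2,w_3\},$$

which violate only the first, only the second, and only the third of these equations, respectively. □

For $k=1,2$, consider the facet-defining inequalities of $P(\bar G_k)$ that can be scaled to one of the forms

$$ax\le\alpha, \tag{4.1a}$$

$$bx+x(w_2)+x(w_3)+x(w_4)\le\beta, \tag{4.1b}$$

$$cx+x(w_1)\le\gamma, \tag{4.1c}$$

where $a,b,c$ are supported on $V_k$. The form (4.1a) includes the nonnegativity constraints on $V_k$.

**Theorem 4.2** ([1, Thm. 5.11]). *In Cases 2 and 3, a complete system for $P(G)$ consists of the inequalities* (4.1a) *of both pieces and the inequalities*

$$bx+cx-x(u)-x(v)\le\beta+\gamma-4, \tag{4.2}$$

*where* (4.1b) *is taken from either piece and* (4.1c) *from the other.*

*Proof.* The inequalities (4.1a) are clearly valid. Inequality (4.2) is the sum of (4.1b), (4.1c), and the equation $-x(W)=-4$. It therefore holds on $F(\bar G)$, and by Lemma 2.1 on $P(G)$.

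Now let $x$ satisfy the system. By Lemma 4.1(i), its restriction $x_k$ to $V_k$ lies in $P(G_k)$. We seek a number $y$ with $(x_k,y)\in Q_k$ for both $k$. The facet inequalities of $Q_k$ that do not involve $y$ are valid for $P(G_k)$, so they hold. The others are upper bounds $px+y\le\pi$ and lower bounds $qx-y\le\rho$. A suitable $y$ exists if $x$ satisfies every sum

$$px+qx\le\pi+\rho$$

of an upper and a lower bound. Each such sum is valid for $P(G)$, since a balanced set of $G$ gives points of $Q_1$ and $Q_2$ with the same $y$. If the two bounds come from the same piece, or if one is elementary, the sum is supported on one $V_k$. It is then valid for $P(G_k)$, and $x$ satisfies it. Otherwise, by Lemma 4.1(ii) and (iii), it is one of the inequalities (4.2). So $y$ exists.

Extend $x$ by setting

$$x(w_1)=1-y,\qquad x(w_2)=x(w_4)=1,\qquad x(w_3)=1-x(u)-x(v)+y.$$

This affine map takes each $(x^S,y^S)$ to the tight extension of $S$ constructed in Lemma 2.1, so it takes $Q_k$ into $F(\bar G_k)$. By Theorem 2.2, the extended vector lies in $F(\bar G)$. Hence $x\in P(G)$. □

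The system in [1] also lists (4.2) with both inequalities taken from the same piece. These are valid by the same argument, and hence redundant. We do not examine which of the inequalities (4.2) define facets.

## 5. Acyclic induced subgraphs

For a digraph $D$, let $P'(D)$ be the convex hull of the incidence vectors of the node sets that induce no directed cycle. Let $D=D_1\cup D_2$, where the pieces share exactly the nodes $u,v$ and the arcs between them. If there are arcs in both directions between $u$ and $v$, the argument of Remark 2.4 applies.

Otherwise, the construction of [1, §6] again consists of three cycles. If $(u,v)$ is an arc, then $C$ is $u\to v\to w_1\to u$, and $s=w_2$. If $u$ and $v$ are nonadjacent, then $C$ is $u\to w_2\to v\to w_1\to u$, and $s=w_3$. In both cases $C_u$ and $C_v$ are the directed 2-cycles on $\{u,s\}$ and $\{v,s\}$. Define $\bar D_1,\bar D_2,\bar D$ as before, and let $F$ denote the face of $P'$ given by (2.1).

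**Theorem 5.1** ([1, Thm. 6.2]). *In these two cases, systems defining $F(\bar D_1)$ and $F(\bar D_2)$ together define $F(\bar D)$, and this polytope projects onto $P'(D)$.*

*Proof.* Repeat the proof of Theorem 2.2 with directed cycles in place of odd cycles. Only the end of Step 2 changes. The paths $P_1$ and $P_2$ now have opposite directions, and $R$ is a directed path between $u$ and $v$. So one of the walks $P_i+R$ is closed and directed, which is impossible because $S_i$ is acyclic.

For the projection, repeat the proof of Lemma 2.1. In an acyclic set, all directed paths between $u$ and $v$ have the same direction, and we choose $w$ on the half of $C$ that has the opposite one. □

As in Remark 2.3, the construction for nonadjacent nodes may be used for any pair $u,v$. The proof of Theorem 3.1 therefore also gives an extended formulation of size $O(n)$ for $P'(D)$ when $D$ is series-parallel with $n$ nodes [1, Thm. 6.4].
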